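# Collective Schedules with Chains of Tasks: a Doubly Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider collective schedules in which each voter gives a preferred time interval for each of $n$ unit tasks, and the precedence constraints form disjoint chains. Durand and Pascual showed that their Binary and Distance criteria are then NP-hard to minimize, and asked for approximation algorithms. We give a randomized polynomial time $O(\log\log n)$-approximation for both criteria, even with imposed release dates and deadlines.

More generally, we obtain the ratio $O(\log\log P)$ for chains of tasks with integer lengths, time horizon $P$, and arbitrary monotone penalties for starting early and finishing late. Preemption is used only when the tasks are not unit and early starts are penalized. The previous guarantee was logarithmic, and concerned the weighted number of late tasks.

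For lengths written in binary, our dependence on $P$ is optimal: the ratio $(1-\varepsilon)\ln\ln P$ is NP-hard to achieve. For unit tasks we prove a matching integrality gap, but no matching hardness. We also answer the other complexity question of Durand and Pascual: minimizing the number of late tasks under inferred precedence constraints is NP-hard.

---

A group of $v$ voters has to agree on the order in which $n$ tasks are processed on one machine. In the model of Durand and Pascual [1], each task takes one time slot. A voter gives either a whole schedule (*Order Preferences*) or an interval for each task (*Interval Preferences*). The *Binary criterion* counts the pairs (voter, task) for which the task misses its interval. The *Distance criterion* adds up the amounts by which the intervals are missed.

Without precedence constraints, both criteria lead to assignment problems. With them, both are strongly NP-hard, already when the precedence graph is a union of chains [1]. We ask how close to the optimum a polynomial time rule can get.

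**Chains and capacity.** When the intervals are tight, overloading a period by a single task can cost far more than the optimum. A rounding algorithm must therefore satisfy about $n^2$ capacity constraints exactly. Sampling each chain independently and taking a union bound loses a factor $\log n$. We instead accept a failure probability of $1/\mathrm{polylog}\,n$, and show that the failures can be repaired cheaply. Only a factor $\log\log n$ is then lost.

**Related work.** Collective schedules were introduced in [2], and recent hardness results appear in [3]. The reductions of [1] start from two classical NP-hard problems, $1|chains,p_j=1|\sum U_j$ [4] and $1|chains,p_j=1|\sum T_j$ [5]. These minimize the number of late tasks and the total tardiness.

The closest earlier algorithm is due to Esfandiari et al. [6]. It is an $O(\log k)$-approximation for the weighted number of late tasks on chains, where $k\le n$ is the number of distinct due dates. We know of no earlier sublogarithmic ratio for these problems, even with unit tasks.

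Without precedence constraints, Bansal and Pruhs [7] gave an $O(\log\log P)$-approximation for preemptive scheduling with release dates and arbitrary nondecreasing costs. The ratio $4+\varepsilon$ is known without release dates [8], and $2+\varepsilon$ in quasi-polynomial time for quasi-polynomially bounded lengths [9]. Our results show that the ratio of [7] extends to chains, and becomes optimal there.

Like [7], we use knapsack cover inequalities [10] and split the demand into size classes [11]. Our repair step follows the idea of sampling with alteration [12], and plays the role that quasi-uniform sampling [13] has in [7]. The new difficulty is that delaying a task also delays its successors, so that neither the costs nor the benefits of different delays add up.

**Our results and map of the paper.**

- Section 1 reduces both criteria, and several classical ones, to the choice of a time window for each task.
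- Section 2 proves the main result, a randomized $O(\log\log P)$-approximation of this problem on chains (Proposition 1). For unit tasks the ratio is $O(\log\log n)$. For total tardiness on chains it is $O(\log\log nv)$, whatever the lengths (Proposition 2).
- Section 3 gives lower bounds. On chains, $(1-\varepsilon)\ln\ln P$ is NP-hard with binary lengths, and our linear program has gap $\Omega(\log\log n)$ with unit tasks. With unit tasks and Interval Preferences, in-trees already force a logarithmic ratio. The section ends with the NP-hardness of problem $\Sigma U$-inferred, left open in [1].
- Section 4 lists what remains open.

## 1 Preliminaries

### 1.1 Definitions and notations

**Tasks and preferences.** Let $J$ be a set of $n\ge4$ tasks. We write $i\prec j$ if $i$ must be completed before $j$ starts, and $i\preceq j$ if $i\prec j$ or $i=j$. Except in Section 3.2, the precedence graph is a disjoint union of chains.

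Voter $i$ gives for task $j$ integers $0\le r_j(\mathcal V_i)<d_j(\mathcal V_i)\le n$. As in [1], the intervals of each voter must admit a schedule when precedence constraints are ignored. Order Preferences are a special case [1].

**Criteria.** Suppose that a unit task $j$ starts at $s$ and ends at $t=s+1$. For voter $i$, its Binary cost is $1$ if $s<r_j(\mathcal V_i)$ or $t>d_j(\mathcal V_i)$, and $0$ otherwise. Its Distance cost is $(r_j(\mathcal V_i)-s)^++(t-d_j(\mathcal V_i))^+$. We minimize the sum over all tasks and voters.

**Approximation.** An *$\alpha$-approximation* is a randomized polynomial time algorithm which, with probability at least $1/2$, returns a feasible solution of cost at most $\alpha\,\mathrm{OPT}$. Instances are assumed feasible. Our NP-hardness results exclude such algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We use one form of the Chernoff bound. A sum of independent $0/1$ variables with mean $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.

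### 1.2 A common generalization of the criteria

An instance of the *window problem* consists of:

- chains of tasks with integer lengths $p_j\ge1$;
- a horizon $P\ge\sum_jp_j$, and a list $T$ of dates with $\{0,P\}\subseteq T\subseteq\{0,\dots,P\}$;
- for each task, a nonincreasing function $e_j:T\to\mathbb N$ and a nondecreasing function $\ell_j:T\to\mathbb N$.

Numbers are written in binary. After subtracting constants, we assume that $e_j(P)=\ell_j(0)=0$.

A *system* gives each task dates $r_j,d_j\in T$, such that $r_i\le r_j$ and $d_i\le d_j$ whenever $i\prec j$. Its cost is $\sum_j\big(e_j(r_j)+\ell_j(d_j)\big)$. Let $p(A)$ denote the total length of a set $A$ of tasks. For dates $s\le t$ in $T$, the *excess* of the pair $(s,t)$ is
$$p(\{j: r_j\ge s,\ d_j\le t\})-(t-s).$$
A system is *feasible* if no excess is positive. The aim is to find a feasible system of minimum cost.

**Lemma 1.** *Given a preemptive schedule within $[0,P]$ which respects the chains, rounding its start times down and its completion times up to $T$ gives a feasible system. Conversely, a feasible system yields in polynomial time a schedule which respects the chains, processes each task $j$ within $[r_j,d_j]$, and preempts only at the dates $r_i$.*

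*Proof.* The first statement holds because the tasks counted in the excess of $(s,t)$ are processed within $[s,t]$.

For the second, the pair $(d_j,d_j)$ shows that $r_j<d_j$. Always process the released unfinished task of earliest deadline, and break ties by a fixed order extending $\prec$. This rule meets all deadlines when no excess is positive [14]. If $i\prec j$, then $i$ is released no later than $j$ and has priority over it, so $i$ ends before $j$ starts. ∎

Unit tasks are thus never preempted. If all the $e_j$ are zero, we may set all the $r_j$ to $0$, and again there is no preemption. The window problem contains the following cases.

- *Binary criterion.* Take $P=n$, $T=\{0,\dots,n\}$, $e_j(s)=|\{i:s<r_j(\mathcal V_i)\}|$ and $\ell_j(t)=|\{i:t>d_j(\mathcal V_i)\}|$. This is exact, since a unit task cannot be both early and late for the same voter.
- *Distance criterion.* With the same dates, take $e_j(s)=\sum_i(r_j(\mathcal V_i)-s)^+$ and $\ell_j(t)=\sum_i(t-d_j(\mathcal V_i))^+$.
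- *Imposed time constraints.* Add a penalty to the forbidden dates. It suffices that it exceed the approximation ratio times an upper bound on the optimum.
- *Nondecreasing costs $f_j$ of the completion times,* with values in $\mathbb N$ computable in polynomial time. Let $P$ be the last release date plus the total length, and let $\ell_j=f_j$. Put in $T$ the dates $0$ and $P$, the release dates, and, for each $j$ and each $c\in\{0,1,2,4,\dots\}$, the last date up to $P$ at which $f_j\le c$, if any. Binary search finds these polynomially many dates. Rounding a completion time up to $T$ at most doubles its cost.

## 2 Scheduling chains of tasks

**Proposition 1.** *The window problem on chains has an $O(\log\log P)$-approximation.*

The algorithm solves a linear program, reads a base system from it, and widens the windows of this system at random. It depends on a set $H$ of powers of two, called *levels*. For Proposition 1, $H$ consists of all the powers $1,2,4,\dots$ not exceeding $P$. We set
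$$\Lambda=\max\{|H|,\ \lceil\log_2|T|\rceil+1\}\ge2,\qquad \gamma=\lceil24\ln\Lambda\rceil,\qquad\beta=96\gamma+384 .$$

We view task $j$ as $p_j$ consecutive *units*, and number the units of each chain $1,2,\dots$ in order. A unit inherits the dates and the variables of its task. The algorithm never has to list the units.

### 2.1 A linear relaxation

For $j\in J$ and $s,t\in T$, the variable $y_{j,t}\in[0,1]$ stands for "$d_j>t$", and $z_{j,s}\in[0,1]$ stands for "$r_j<s$".

We require that $y_{j,P}=0$, that $y_{j,t}$ be nonincreasing in $t$, and that $y_{i,t}\le y_{j,t}$ for $i\prec j$. Let $t^+$ be the date following $t$ in $T$, and put
$$w_{j,t}=\ell_j(t^+)-\ell_j(t),\qquad \mathrm{cost}(y)=\sum_j\sum_{t<P}w_{j,t}\,y_{j,t}.$$
The constraints on $z$ and the quantity $\mathrm{cost}(z)$ are obtained by reversing time and the chains. We minimize $\mathrm{cost}(y)+\mathrm{cost}(z)$.

Let $s\le t$ and $A\subseteq J$ satisfy $D=p(A)-(t-s)>0$. The set $\mathrm{Last}(A,D)$ contains the last $D$ units of $A$ in each chain, or all of them if there are fewer. The set $\mathrm{First}(A,D)$ is defined symmetrically. We require
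$$\sum_{u\in\mathrm{Last}(A,D)}y_{u,t}+\sum_{u\in\mathrm{First}(A,D)}z_{u,s}\ \ge\ D.\tag{1}$$

Every system in which $(s,t)$ has no positive excess satisfies (1). Indeed, at least $D$ units of $A$ then have $d_u>t$ or $r_u<s$. In each chain, the former are a suffix of the units of $A$, and the latter are a prefix. If one such suffix or prefix has at least $D$ units, it alone contributes $D$. Otherwise all these units are counted.

The *base system* of a point $(y,z)$ is
$$d^0_j=\min\{t:\beta y_{j,t}<1\},\qquad r^0_j=\max\{s:\beta z_{j,s}<1\}.$$
We write $A(s,t)=\{j:r^0_j\ge s,\ d^0_j\le t\}$, and $D(s,t)$ for the excess of $(s,t)$ in the base system.

**Lemma 2.** *One can compute in polynomial time a point $(y,z)$ of cost at most $\mathrm{OPT}$ which satisfies the constraints other than (1), and which satisfies (1) with $A=A(s,t)$ whenever $D(s,t)>0$.*

*Proof.* We proceed as in [10]. For an integer $B$, run the ellipsoid method on the full program with the extra constraint that the cost is at most $B$. At each point, test this constraint and the polynomially many conditions of the lemma. Accept the point if they all hold, and otherwise return a violated inequality.

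If $B\ge\mathrm{OPT}$ the polytope is nonempty, so a point is accepted. Binary search finds a value $B$ for which the run accepts while the run for $B-1$ does not. Then $B\le\mathrm{OPT}$. ∎

We fix such a point. We now show how to increase the deadlines, the treatment of release dates being symmetric.

### 2.2 From lengths to counts

Let $m_c(t)$ be the number of units of chain $c$ with $d^0_u\le t$. These units form a prefix of the chain. The *depth* of a unit $u\le m_c(t)$ at date $t$ is $m_c(t)-u+1$.

For a level $h\le m_c(t)$, the *pivot* of chain $c$ at level $h$ and date $t$ is the unit
$$u=h\lfloor m_c(t)/h\rfloor-h+1 .$$
Its number is congruent to $1$ modulo $h$, and its depth lies in $[h,2h-1]$. Its *weight* is $\beta y_{u,t}$ rounded down to a power of two, or $0$ if $y_{u,t}=0$. Weights are smaller than $1$, because $d^0_u\le t$.

A pivot $u$ at date $t$ is *active* for $(s,t)$ if $r^0_u\ge s$, that is, if its task belongs to $A(s,t)$. Let $\mu_h(s,t)$ be the total weight of the active pivots of level $h$. Given new deadlines $d$, let $N_h(s,t)$ be the number of these pivots with $d_u>t$.

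We call $d$ *good* if $d\ge d^0$, if $d$ is nondecreasing along each chain, and if
$$N_h(s,t)\ge\mu_h(s,t)/8\quad\text{for all }h\in H\text{ and }s\le t\text{ with }\mu_h(s,t)\ge2\gamma .\tag{2}$$

The next lemma shows that good deadlines remove the excess. Its case $h_0>1$ is needed only for Proposition 2.

**Lemma 3.** *Let $d$ be good. Let $A=A(s,t)$ and $D=D(s,t)>0$, and suppose that the first sum in (1) is at least $D/2$. Let $h_0$ be a power of two with $h_0=1$ or $8nh_0\le D$, and suppose that $H$ contains all the powers of two in $[h_0,D]$. Then at least $D$ units of $A$ have $d_u>t$.*

*Proof.* In chain $c$, the units of $A$ form a suffix of $1,\dots,m_c(t)$. Hence $\mathrm{Last}(A,D)$ is the set of units of $A$ of depth at most $D$. Below, $h$ ranges over the powers of two in $[h_0,D]$.

A unit $u$ of $A$ whose depth is in $[2h,4h)$ precedes the pivot of level $h$ of its chain. This pivot is therefore active, and $y_{u,t}$ is at most $2/\beta$ times its weight. We charge $u$ to this pivot.

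If $h_0=1$, a unit of depth $1$ is the pivot of level $1$, and we charge it to itself. If $h_0>1$, we discard the units of depth less than $2h_0$, which contribute at most $2nh_0\le D/4$ to (1). A pivot of level $h$ is charged at most $3h$ times, so
$$\frac D4\le\frac6\beta\sum_hh\,\mu_h(s,t).$$
The levels with $\mu_h(s,t)<2\gamma$ contribute at most $4\gamma D$ to the sum. The others thus contribute at least $(\beta/24-4\gamma)D=16D$. By (2),
$$\sum_hh\,N_h(s,t)\ge2D .$$

Now consider one chain, and the levels at which its pivot is active and has deadline larger than $t$. If $h$ is the largest of them, then at least $h$ units of $A$ in this chain have deadline larger than $t$. Moreover, $h$ is at least half the sum of these levels. Summing over the chains gives at least $D$ units. ∎

### 2.3 Sampling and repairing

**Lemma 4.** *A randomized polynomial time algorithm computes deadlines $d$ which are good with probability at least $0.99$, and such that $\mathbb E\sum_j\ell_j(d_j)\le65\beta\,\mathrm{cost}(y)$.*

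We first describe this algorithm, and then analyze it through two further lemmas.

**Offers.** Fix a chain $c$ and a level $h$. Split the dates at which the pivot exists and has positive weight into maximal *runs* of consecutive dates with the same pivot and the same weight. The pivot moves forward with $t$, and the weight of a fixed pivot does not increase. Hence each pair (pivot, weight) gives at most one run.

Number the dates of $T$ from $0$. A set of dates is *dyadic* if its numbers form an interval $[a2^b,(a+1)2^b)$ with integers $a,b\ge0$. Two dyadic sets are either disjoint or nested. Split each run into at most $2\Lambda$ dyadic sets.

Each resulting piece is an *offer* $o$. It has a chain, a level, a dyadic set $I_o$ with last date $t_o<P$, a pivot $u_o$ and a weight $x_o$. There are at most $n|H||T|$ offers.

*Buying* $o$ raises to at least $t_o^+$ the deadlines of the task $j_o$ containing $u_o$ and of all its successors. If the current deadlines are at least $d^0$, this costs at most
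$$\kappa_o=\sum_{j\succeq j_o}\ \ \sum_{d^0_j\le t\le t_o}w_{j,t}.$$

**First phase.** Each chain $c$ independently draws $\theta_c$ uniformly in $(0,1]$. Each of its tasks receives the deadline
$$d_j=\min\{t:\beta y_{j,t}<\theta_c\}\ \ge d^0_j .$$
An offer $o$ of chain $c$ is *free* if $\theta_c\le x_o$, which has probability $x_o$. The pivot of a free offer already has a deadline larger than $t_o$.

**Second phase.** For an offer $o$ and a date $s$, let $U(o,s)$ be the set of offers $o'$ of the same level as $o$ with $I_{o'}\supseteq I_o$ and $r^0_{u_{o'}}\ge s$. These offers belong to distinct chains.

We call $o$ *unlucky* if, for some $s$, the set $U(o,s)$ has total weight $W\ge\gamma$ and contains fewer than $W/4$ free offers. We buy each unlucky offer independently with probability $\min\{1,4\Lambda x_o\}$.

Both phases keep the deadlines nondecreasing along the chains.

**Lemma 5.** $\sum_ox_o\kappa_o\le8\Lambda^2\beta\,\mathrm{cost}(y)$.

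*Proof.* Fix a task $j$, a date $t$ and a level $h$. Let $c$ be the chain of $j$, and let $u$ be the last unit of $j$. Suppose that $w_{j,t}$ appears in $\kappa_o$ for an offer $o$ of level $h$.

Since $j\succeq j_o$ and $d^0_j\le t_o$, we have
$$u_o\le u\le m_c(t_o)\le u_o+2h-2 .$$
As $u_o\equiv1\pmod h$, at most two pivots $u_o$ are possible.

We also have $x_o\le\beta y_{j_o,t_o}\le\beta y_{j,t}$. The runs of a given pivot have distinct powers of two as weights, so the weights of the relevant runs sum to at most $2\beta y_{j,t}$. Each run gives at most $2\Lambda$ offers, and there are at most $\Lambda$ levels. The coefficient of $w_{j,t}$ in $\sum_ox_o\kappa_o$ is therefore at most $8\Lambda^2\beta y_{j,t}$. ∎

**Lemma 6.** *Each offer is unlucky with probability at most $2\Lambda^{-3}$.*

*Proof.* For a fixed offer $o$, the sets $U(o,s)$ are nested. For $i\ge0$, let $U_i$ be the smallest of them with weight at least $2^i\gamma$, if there is one.

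Suppose that each $U_i$ contains at least $2^i\gamma/2$ free offers. A set $U(o,s)$ of weight $W\in[2^i\gamma,2^{i+1}\gamma)$ contains $U_i$, and hence more than $W/4$ free offers. So $o$ is not unlucky.

The offers of $U_i$ are free independently of one another. By the Chernoff bound, $o$ is unlucky with probability at most
$$\sum_{i\ge0}e^{-2^i\gamma/8}\le2e^{-\gamma/8}\le2\Lambda^{-3}.\qquad∎$$

*Proof of Lemma 4.* After the first phase, $d_j>t$ has probability at most $\beta y_{j,t}$. This phase thus has expected cost at most $\beta\,\mathrm{cost}(y)$. By Lemmas 5 and 6, the second phase has expected cost at most
$$2\Lambda^{-3}\cdot4\Lambda\cdot8\Lambda^2\beta\,\mathrm{cost}(y)=64\beta\,\mathrm{cost}(y).$$

To prove (2), fix the outcome of the first phase, and fix $h,s,t$ with $\mu=\mu_h(s,t)\ge2\gamma$. Let $Q$ be the set of offers of level $h$ with $t\in I_o$ and $r^0_{u_o}\ge s$. These offers correspond one to one to the active pivots of positive weight. Thus $Q$ has weight $\mu$, and it suffices that at least $\mu/8$ of its offers be free or bought.

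The dyadic sets of these offers all contain $t$, so they are nested. List the offers as $o_1,\dots,o_q$, from the largest set to the smallest. Let $a$ be the first index such that $o_1,\dots,o_a$ have total weight at least $\mu/2$. Then $o_a,\dots,o_q$ also have total weight at least $\mu/2$. There are two cases.

1. *Some offer $o$ among $o_a,\dots,o_q$ is not unlucky.* We have $\{o_1,\dots,o_a\}\subseteq U(o,s)\subseteq Q$. So $U(o,s)$ has weight at least $\mu/2\ge\gamma$, and it contains at least $\mu/8$ free offers.

2. *All of $o_a,\dots,o_q$ are unlucky.* If at least $\mu/8$ of them are bought with probability $1$, we are done. Otherwise, as weights are below $1$, the remaining ones have total weight at least $3\mu/8$. The expected number of them that we buy is at least $3\Lambda\mu/2$. We buy fewer than $\mu/8$ with probability at most $e^{-3\Lambda\mu/16}\le e^{-6\Lambda}$, since $\mu\ge2\gamma\ge32$.

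There are at most $\Lambda4^\Lambda$ triples $(h,s,t)$, and $\Lambda4^\Lambda e^{-6\Lambda}<0.01$. ∎

### 2.4 Approximation ratios

*Proof of Proposition 1.* Compute $(y,z)$ by Lemma 2. Apply Lemma 4 to obtain deadlines $d\ge d^0$. Apply it again with time and the chains reversed, to obtain release dates $r\le r^0$. With probability at least $0.98$, both outputs are good.

In that case, consider a pair $(s,t)$. Widening windows increases no excess, so we may assume that $D=D(s,t)>0$. One of the two sums in (1) is at least $D/2$. By Lemma 3 with $h_0=1$, or by its mirror image, at least $D$ units of $A(s,t)$ have $d_u>t$ or $r_u<s$. The excess of $(s,t)$ is then no longer positive, so $(r,d)$ is feasible.

The expected cost is at most $65\beta\,\mathrm{OPT}$. By Markov's inequality, the cost is at most $260\beta\,\mathrm{OPT}$ with probability at least $3/4$. Finally $\Lambda=O(\log P)$, so $\beta=O(\log\log P)$. ∎

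Section 1.2 now gives the following.

**Corollary 1.** *For unit tasks whose precedence constraints are chains, the Binary and Distance criteria have $O(\log\log n)$-approximations. This holds for any number of voters, for Order and Interval Preferences, and with imposed release dates and deadlines.*

**Corollary 2.** *For nondecreasing, polynomial time computable costs $f_j$ with values in $\mathbb N$, the problems $1|chains|\sum f_j$ and $1|chains,r_j,pmtn|\sum f_j$ have $O(\log\log P)$-approximations.*

For total tardiness only few levels matter, and the dependence on the lengths disappears.

**Proposition 2.** *Consider chains of tasks of arbitrary integer lengths, without release dates. Each of $v$ voters gives each task an integer due date $d_j(\mathcal V_i)\ge0$. The total tardiness $\sum_{i,j}(C_j-d_j(\mathcal V_i))^+$, where $C_j$ is the completion time of $j$, has an $O(\log\log nv)$-approximation. In particular, $1|chains|\sum T_j$ has an $O(\log\log n)$-approximation.*

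*Proof.* Let $P=\sum_jp_j$. Let $\delta_j$ be the minimum of $P$ and of all the due dates of $j$ and its successors. An optimal schedule satisfies $C_j\le\delta_j+\mathrm{OPT}$. If $\mathrm{OPT}=0$, sorting by $\delta_j$, with ties broken along the chains, is optimal. Otherwise, by trying all powers of two, we may assume that we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

Let $T$ consist of $0$, $P$, and the dates $\delta_j+a\lceil B/(nv)\rceil$ below $P$, for $j\in J$ and $0\le a\le nv$. Let $e_j=0$, and let $\ell_j$ be the tardiness of $j$ summed over the voters. From an optimal schedule, set $r_j=0$ and round $\max\{\delta_j,C_j\}$ up to $T$. Rounding adds less than $B/(nv)$ to each date, so this feasible system costs at most $2B$.

We may therefore add to the linear program the constraints $y_{j,t}=1$ for $t<\delta_j$, and $z_{j,s}=1$ for $s>0$. The proof of Lemma 2 gives a point of cost at most $2B$, with $r^0=0$ and $d^0\ge\delta$. Only pairs $(0,t)$ can have positive excess, and for them the second sum in (1) is zero. The optimal schedule completes $A(0,t)$ by date $t+B$, so $D(0,t)\le B$.

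Let $h_0$ be the largest power of two not exceeding $\max\{1,B/(8n^2v)\}$. Let $H$ consist of the powers of two in $[h_0,B]$, so that $\Lambda=O(\log nv)$. With probability at least $1/2$, Lemma 4 gives good deadlines of cost $O(\beta B)$. By Lemma 3, every remaining excess is at most $B/(nv)$.

Sort the tasks by these deadlines, breaking ties along the chains. Each task ends by $d_j+B/(nv)$, which adds at most $B$ to the total cost. ∎

## 3 Lower bounds

We use the theorem of Dinur and Steurer [15]. For every $\varepsilon>0$, the gap version of Set Cover with $N$ elements, $m\le N^{O(1)}$ sets and gap $(1-\varepsilon)\ln N$ is NP-hard.

### 3.1 Imposed chains

**Proposition 3.** *For every $\varepsilon>0$, it is NP-hard to approximate $1|chains|\sum U_j$, with lengths in binary, within $(1-\varepsilon)\ln\ln P$. The same holds for the ratio $(1-\varepsilon)\ln k$, where $k$ is the number of distinct due dates.*

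Take a Set Cover instance with elements $1,\dots,N$ and sets $S_1,\dots,S_m$. As in the NP-hardness proof of [4], each set becomes a chain. Let $q_a=(4m)^{N-a+1}$ for $1\le a\le N$, let $q_{N+1}=0$, and let $P$ be the total length of the tasks below.

- For each $a\in S_i$, we create a *block* $(i,a)$. It consists of a task of length $q_a-m$ followed by $m$ unit tasks, all due at $P-q_{a+1}$.
- Chain $i$ consists of its blocks by increasing $a$, followed by a unit task $b_i$ due at $P-q_1$.

**Lemma 7.** *The minimum number of late tasks equals the minimum size of a cover. This remains true if the long tasks are cut into chains of unit tasks with the same due dates.*

*Proof.* Given a cover, first schedule the chains of the sets outside the cover. Then schedule the remaining blocks by increasing $a$, and finally the remaining tasks $b_i$. The second part contains a block of every element. So the first part ends by $P-q_1$, and the blocks of element $a$ end by $P-q_{a+1}$. Only the tasks $b_i$ of the cover can be late.

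Conversely, take a schedule with fewer than $m$ late tasks, as otherwise there is nothing to prove. All its late tasks are unit tasks, because a late long task makes its $m$ followers late.

Fix an element $a$. At least $q_a$ units of work are done after date $P-q_a$. Fewer than $m\le q_a/4$ of them belong to tasks due by that date. At most $m\sum_{a'>a}q_{a'}\le q_a/3$ of them belong to blocks of larger elements. Hence some block $(i,a)$ ends after $P-q_a\ge P-q_1$, and $b_i$ is late. The late tasks $b_i$ thus give a cover. ∎

*Proof of Proposition 3.* The instance has polynomial size, with $k\le N+1$ and $P\le(4m)^{N+1}$. Hence $\ln\ln P\le(1+o(1))\ln N$, and Lemma 7 transfers the hardness of Set Cover. ∎

Under the Exponential Time Hypothesis (ETH), much smaller lengths suffice.

**Corollary 3.** *Under ETH, there are constants $c,C>0$ such that no deterministic polynomial time algorithm approximates $1|chains|\sum U_j$ within $c\log\log n$ on instances with $P\le2^{(\log n)^C}$.*

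*Proof.* Reduce a 3-SAT formula on $\nu$ variables to Set Cover with gap $\frac12\ln N$. If $N\le\sqrt\nu$, solve this instance exactly in time $2^{O(\sqrt\nu)}$. Otherwise build the instance above, and add $2^{\lceil\sqrt\nu\rceil}$ independent unit tasks due at the new horizon. The optimum is unchanged, $\log P$ is polynomial in $\log n$, and the gap is $\Omega(\log\nu)=\Omega(\log\log n)$. The algorithm would decide the formula in time $2^{O(\sqrt\nu)}$. ∎

For unit tasks, our lower bound applies only to the relaxation.

**Proposition 4.** *The linear program of Section 2.1, with all the inequalities (1), has integrality gap $\Omega(\log\log n)$ for $1|chains,p_j=1|\sum U_j$.*

*Proof.* Index the elements and the sets by the nonzero vectors of $\mathbb F_2^g$, where $g\ge2$, and let $a\in S_i$ when $\langle a,i\rangle=1$. A cover needs $g$ sets, and each element lies in more than $m/2$ sets. The unit task instance of Lemma 7 has optimum $g=\Omega(\log\log n)$.

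Let $W_i$ be the following system, with all release dates $0$. The blocks of chain $i$ have their due dates as deadlines, $b_i$ has deadline $P$, and all other tasks have deadline $P-q_1$.

Take $z$ as in these systems. For a task $j$ of chain $i$, set $y_{j,t}=1$ if $t<P-q_1$. For later dates, set $y_{j,t}=2/m$ if the deadline of $j$ in $W_i$ exceeds $t$, and $y_{j,t}=0$ otherwise. This point has cost $2$.

For $t\in[P-q_a,P-q_{a+1})$, no pair $(s,t)$ has positive excess in a system $W_i$ with $a\in S_i$. For the remaining dates, this is true in every $W_i$, and we pick any element $a$. The systems $W_i$ with $a\in S_i$ thus satisfy all the inequalities (1) at date $t$. Our point dominates their average, so it satisfies them too. ∎

### 3.2 Other imposed precedence graphs

Corollary 1 does not extend from chains to trees.

**Proposition 5.** *Consider unit tasks and one voter with Interval Preferences. Both criteria are NP-hard to approximate within $c\log n$, for some $c>0$, on forests of in-trees. On arbitrary precedence graphs, they are NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ for every $\varepsilon>0$.*

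*Proof.* We reduce from the following problem. There are $\rho$ items and $g$ groups. Group $a$ has $m_a\ge1$ options, each of which is a set of items. One must choose an option in each group so that their union has minimum size, denoted by $\omega$.

With singleton options this is Set Cover. In general it is the minimum satisfying assignment problem for monotone AND-OR-AND formulas. Dinur and Safra [16] showed that this is NP-hard to approximate within $2^{(\log\sigma)^{1-\varepsilon}}$ on instances of size $\sigma$.

Let $m=\sum_am_a$, $K=16\rho m$ and $\Pi=mK$. Divide time into consecutive zones
$$L_g,\dots,L_1,\ C,\ M,\ R_1,\dots,R_g,\ E,$$
with $|L_a|=(m_a-1)K$, $|R_a|=K$, $|M|=\Pi$ and $|C|=|E|=\rho$. Thus $n\le3\Pi$. We create the following tasks.

- Each item gives a task whose interval runs from $0$ to the end of $C$.
- Each option of group $a$ gives a chain of $K$ tasks, which precedes the tasks of its items. Their interval runs from the start of $L_a$ to the end of $R_a$.
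- There are $\Pi$ padding tasks with interval $M$, and $\rho$ dummy tasks with interval $[0,n]$.

These intervals admit a schedule when precedence constraints are ignored. With singleton options, the precedence graph is a forest of in-trees.

Given an optimal choice, put the chosen option of group $a$ in $R_a$ and the others in $L_a$. Put the items of the union in $E$, the other items in $C$, the padding in $M$, and the dummies in the free slots. The Binary cost is at most $\omega$, and the Distance cost is at most $3\Pi\omega$.

Conversely, consider any feasible schedule. If every group has a task after $M$, then at least $\omega$ items are scheduled after $M$. The two costs are then at least $\omega$ and $\Pi\omega$.

Otherwise, some group $a$ has no task after $M$. Let $I$ run from the start of $L_a$ to the start of $R_a$. The padding tasks and the tasks of groups $1,\dots,a$ number $|I|+K-\rho$, so at least $K/2$ of them lie outside $I$. Each of these misses its interval by at least its distance to $I$, and at most two slots lie at each distance. The two costs are then at least $K/2\ge\rho\ge\omega$ and $K^2/16=\Pi\rho\ge\Pi\omega$.

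The Binary optimum is thus $\omega$, and the Distance optimum lies in $[\Pi\omega,3\Pi\omega]$. The reduction has polynomial size, which gives both bounds. ∎

### 3.3 Inferred precedence constraints

In problem $\Sigma U$-inferred [1], each voter gives a schedule of the unit tasks. The output must put $i$ before $j$ whenever all the voters do. It must minimize the number of pairs (voter, task) for which the task ends later than in the voter's schedule.

**Proposition 6.** *Problem $\Sigma U$-inferred is strongly NP-hard, even when the inferred constraints are chains.*

*Proof.* We reduce from $1|chains,p_j=1|\sum U_j$, which is strongly NP-hard [4]. Let $X$ be its set of $M$ tasks, with due dates $\delta_j\in\{1,\dots,M\}$. Add a set $Z$ of $M$ tasks and a set $Y$ of $4M$ tasks. Fix an order on $Z$, and an order on $X$ extending the chains. In the votes below, consecutive tasks of either set follow these orders.

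A *pattern* places $X\cup Z$ in $2M$ of the $6M$ slots. It generates $4M$ voters, who fill the other slots with the $4M$ cyclic shifts of $Y$. For these voters together, the cost due to $Y$ depends only on the set of slots that a schedule gives to $Y$. We use the following patterns.

1. $X$ occupies slots $4M+1,\dots,5M$, and $Z$ the last $M$ slots.
2. The same, with $X$ and $Z$ exchanged.
3. $X$ and then $Z$ occupy the first $2M$ slots.
4. For each $j\in X$, one pattern has the predecessors of $j$ in the first slots, $j$ in slot $3M+\delta_j$, $Z$ in slots $4M+1,\dots,5M$, and the rest of $X$ in the last slots.

Patterns 1 and 2 are each repeated $24M^2(M+1)+1$ times. This exceeds the total cost that the other voters can contribute.

The first three patterns and the cyclic shifts leave no unanimous pair, except within $X$ and within $Z$. If $i\in X\setminus\{j\}$ is not a predecessor of $j$, then the fourth pattern for $j$ puts $j$ before $i$. The inferred constraints are thus exactly the chains of $X$ and the chain $Z$.

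Consider one copy of patterns 1 and 2. A task of $Y$ in slot $t$ costs $2\min\{t-1,4M\}$. A task of $X\cup Z$ in a slot $t>5M$ costs at least $4M$. Put $\varphi(t)=2\min\{t-1,4M\}$ for $t\le5M$, and $\varphi(t)=4M$ otherwise. If $X\cup Z$ occupies the set $F$ of slots, the cost is at least
$$\sum_{t=1}^{6M}2\min\{t-1,4M\}-\sum_{t\in F}\varphi(t).$$
We have $\varphi(t)\ge6M$ exactly when $3M<t\le5M$. So this bound is minimized only by $F=\{3M+1,\dots,5M\}$.

Call a feasible schedule *standard* if $X$ occupies slots $3M+1,\dots,4M$ and $Z$ occupies slots $4M+1,\dots,5M$. Standard schedules attain the minimum of the bound. By the number of repetitions, every optimal schedule has $F=\{3M+1,\dots,5M\}$.

For such schedules, the cost due to $Y$ and the cost of pattern 3 are constant. In the fourth pattern for $j$, the predecessors of $j$ are late and the rest of $X\setminus\{j\}$ is on time. Task $j$ is late exactly when its slot exceeds $3M+\delta_j$. In a standard schedule, $Z$ costs nothing in this pattern. Making an optimal schedule standard, with the same order on $X$, therefore does not increase its cost.

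The cost of a standard schedule is a constant plus $4M$ times the number of late tasks of its order on $X$ in the original instance. This completes the reduction. ∎

## 4 Conclusion

On chains, arbitrary monotone earliness and lateness penalties can be approximated within $O(\log\log P)$, with preemption when the tasks are not unit and early starts are penalized. With binary lengths this ratio is optimal up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For collective schedules of unit tasks it gives $O(\log\log n)$ for both criteria, whereas in-trees already force a logarithmic ratio under Interval Preferences. Minimizing the number of late tasks remains NP-hard when the precedence constraints are inferred from the votes.

We do not know whether chains of unit tasks admit a constant ratio. Proposition 3 does not exclude one, since it uses long tasks, and Proposition 4 shows that a stronger lower bound than our linear program would be needed. We also leave open the approximability of $\Sigma U$-inferred when the inferred constraints are not chains.
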